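# Collaborative Reinforcement Learning Against an Unknown Number of Byzantine Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online decision making in which $M$ agents each act $T$ times in a common environment and pool their observations, while $B$ of them may report arbitrary data. Existing algorithms with near-optimal regret take $B$ as an input. We determine what is achievable when $B$ is unknown. For contextual bandits and model-based reinforcement learning with eluder dimension $d$, we propose Byzantine-Robust Layered Probing (BR-LP). Given any target $R$ above the usual regret bound for honest agents, BR-LP has regret $\tilde O(R+dB^2T/R)$ simultaneously for all $B\le R/d$. The contexts may be adversarial and may differ across agents, and corruptions may be adaptive. Conversely, every algorithm with regret $R$ on honest agents can be forced to incur $\Omega(\min\{MT,\,dB^2T/R\})$, and linear regret once $B$ exceeds a constant multiple of $R/d$. For linear contextual bandits, these bounds determine the entire trade-off up to logarithmic factors. To our knowledge, this is the first characterization of the cost of not knowing the number of Byzantine agents.

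## 1 Introduction

Reinforcement learning (RL) systems often collect experience through many agents, such as the users of a recommender or the robots in a fleet. If $M$ agents each act $T$ times, pooling their data reduces the total regret from order $M\sqrt T$ to order $\sqrt{MT}$. Pooling also exposes each agent to the reports of the others. A faulty or malicious agent, called *Byzantine*, can falsify everything it sends.

When the number $B$ of Byzantine agents is known, much of the benefit survives. Mitra et al. (2022) obtain regret of order $(\sqrt M+B)\sqrt T$ for linear bandits, and Chen et al. (2023) obtain the same dependence for tabular Markov decision processes (MDPs). Both widen their confidence intervals according to $B$. This is a difficult input to supply. An overestimate gives up the gain from collaboration even when everyone is honest, and an underestimate leaves no guarantee. The algorithm of Jadbabaie et al. (2022) does not need $B$, but its regret bound is of order $MT^{3/4}$. They observe that, because the algorithm ignores the fraction of corrupted agents, this bound does not return to $\sqrt T$ as that fraction vanishes.

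This leaves open whether one algorithm can be optimal for every $B$ and, if not, what the best compromise is. We answer both questions. No algorithm is optimal for every $B$. Once the regret $R$ with honest agents is fixed, the best possible regret has three regimes, up to logarithmic factors and truncation at $MT$:

| Number of Byzantine agents | Regret |
|---|---|
| $B\lesssim R/(d+\sqrt{dT})$ | $R$ |
| $R/(d+\sqrt{dT})\lesssim B\lesssim R/d$ | $dB^2T/R$ |
| $B\gtrsim R/d$ | $MT$ |

**Contributions.**

- We give an algorithm, BR-LP, for any model class $\mathcal F$ with eluder dimension $d$. For any $R\gtrsim\sqrt{dMT\log|\mathcal F|}$, it attains $\tilde O(R+dB^2T/R)$ for all $B\le R/d$ at once. It needs no similarity between the agents' contexts and no honest majority. The result covers linear MDPs and linear mixture MDPs.
- We prove matching lower bounds, which hold already for $d$-armed bandits. If the available arms can depend on an agent's past actions, the quadratic term is necessary even when the Byzantine set is fixed in advance.
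- For linear contextual bandits in dimension $p$, these results characterize all achievable regret profiles up to logarithmic factors. In particular, for $T\gg p^2$, any algorithm that is optimal with honest agents can be made worse than not collaborating at all by $B\gg\sqrt p\,M^{3/4}$ Byzantine agents.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $O,\Omega$ hide absolute constants, and $\tilde O,\tilde\Theta$ also hide logarithmic factors. The letter $c$ denotes a positive absolute constant. We assume throughout that maxima are attained and that selections are measurable.

## 2 Related Work

**Byzantine-Robust Bandits and RL.** Collaborative online learning with dishonest participants goes back to Awerbuch and Kleinberg (2008). For $p$-dimensional linear bandits with finitely many arms, Mitra et al. (2022) prove group regret $\tilde O((\sqrt M+B)\sqrt{pT})$ and show that a term of order $B\sqrt T$ is necessary. Chen et al. (2023) prove $\tilde O((\sqrt M+B)H^2S\sqrt{AT})$ for tabular MDPs with $S$ states, $A$ actions and horizon $H$. Jadbabaie et al. (2022) treat decision sets that are identically distributed across agents. Kwon et al. (2022) bound the number of interactions needed per user, and their lower bound hides the honest users inside a mixture, as our Theorem 4.3 does. The three regret algorithms above use far less communication than ours. Our focus is the statistical limit.

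**Corruption-Robust Bandits and RL.** A related literature limits the total amount of corruption rather than the number of sources. Lykouris et al. (2018) adapt to an unknown budget by running layers of increasing tolerance with decreasing probabilities, and we use this layering idea. Wei et al. (2022) give a general adaptive reduction for adversaries that commit before seeing the action. When the adversary sees the action first, a budget comparable to the uncorrupted regret can force linear regret (Bogunovic et al., 2021; He et al., 2022). The last row of our table is this phenomenon. He et al. (2022) limit the influence of a sample by dividing it by a truncated uncertainty. Ye et al. (2023) extend these weights to general function classes, and Ye et al. (2024) to transition models compared in total variation. We apply such weights to pairwise comparisons of models. A direct application of these results would charge a budget of $BT$, giving a bound linear in $T$.

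**General Function Approximation and Aggregation.** Our complexity measure is a version of the eluder dimension (Russo and Van Roy, 2013). It is centered as in Foster et al. (2021), and it uses distances between trajectory distributions as in Liu et al. (2023). Our estimator combines specialist experts (Freund et al., 1997), the Prod update (Cesa-Bianchi et al., 2007), and Scheffé-type pairwise tests (Devroye and Lugosi, 2001).

## 3 Preliminaries

Let $\mathcal Z$ be a decision space and $\mathcal O$ an observation space. Let $\Phi$ be a set of test functions $\phi:\mathcal O\to[0,1]$ that contains the reward function $\phi_0$. A *model* $f$ predicts the mean $f(z,\phi)\in[0,1]$ of $\phi(o)$ under each decision $z$. For a finite sequence $Z$ of decisions, define
$$
V_f(z)=f(z,\phi_0),\qquad D_z(f,g)=\max_{\phi\in\Phi}|f(z,\phi)-g(z,\phi)|,\qquad \|f-g\|_Z^2=\sum_{z\in Z}D_z(f,g)^2 .
$$
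Both $D_z$ and $\|\cdot\|_Z$ satisfy the triangle inequality, and $|V_f(z)-V_g(z)|\le D_z(f,g)$.

In *contextual bandits*, $z$ is a context-action pair, $o\in[0,1]$ is the reward, and $\Phi$ contains only the identity. In *model-based RL*, $z$ is an initial state together with a policy, $o$ is a trajectory, and $\Phi$ contains all measurable $[0,1]$-valued functions. Then $D_z$ is the total variation distance between trajectory distributions.

**Assumption 3.1 (Realizability).** Given the past and the decision $z$, the observation satisfies $\mathbb E\,\phi(o)=f^{\rm true}(z,\phi)$ for all $\phi\in\Phi$. The learner knows a finite class $\mathcal F$ containing some $f^*$ with $D_z(f^*,f^{\rm true})\le 1/N$ for all $z$, where $N=MT$.

The tolerance $1/N$ allows $\mathcal F$ to be a cover of an infinite class.

**Definition 3.2 (Eluder Dimension).** The dimension $\dim(\mathcal F,\epsilon)$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$, models $\bar f,f_1,\dots,f_n\in\mathcal F$ and decisions $z_1,\dots,z_n$ such that, for all $t\in[n]$,
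$$
|V_{f_t}(z_t)-V_{\bar f}(z_t)|>\epsilon'\qquad\text{and}\qquad \|f_t-\bar f\|_{(z_1,\dots,z_{t-1})}\le\epsilon' .
$$

**Collaborative Learning.** There are $N=MT$ interactions, $T$ for each agent. Interaction $n$ proceeds as follows.

1. The adversary chooses an agent $i_n$ and a decision set $\mathcal Z_n\subseteq\mathcal Z$.
2. The server chooses $z_n\in\mathcal Z_n$, and the observation $o_n$ is generated.
3. The agent reports $\hat o_n$. If it is uncorrupted, then $\hat o_n=o_n$. Otherwise the adversary chooses $\hat o_n$.

The adversary knows the environment and everything that has happened so far. It may permanently corrupt any agent at any time, including between steps 2 and 3. We write $B$ for the final number of corrupted agents.

To allow parallel execution, consecutive interactions are grouped into *rounds* of at most $P$ distinct agents. The server receives a round's reports only when the round ends. The case $P=1$ is the sequential protocol. The case $P=M$ includes the synchronous protocol, provided that a report cannot depend on later decisions or observations in its own round.

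An interaction is *clean* if its agent is uncorrupted when the decision is chosen. The **goal** is to minimize
$$
\mathrm{Reg}=\sum_{n\text{ clean}}\Big(\max_{z\in\mathcal Z_n}V_{f^{\rm true}}(z)-V_{f^{\rm true}}(z_n)\Big).
$$

## 4 Learning with an Unknown Number of Byzantine Agents

We first explain the design informally, and then give the algorithm and its guarantees.

### 4.1 Weighted Comparisons and Layered Exploration

The server keeps a weight for each model and updates the weights through pairwise comparisons. Each comparison is divided by a truncated distance between the two models, which limits its variance. The total contribution of an honest agent to the score of the true model can then fall by only about $\sqrt{dT}+d$.

We enforce this limit on every agent. Once an agent has lowered a model's score by more than the limit, it *retires* that model: it no longer uses the model and no longer affects its weight. Honest agents never retire the true model, and each Byzantine agent can damage it only by a bounded amount. This part does not require knowing $B$.

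The number $B$ matters for exploration, because a model that appears refuted may have been refuted by false reports. We therefore keep confidence sets $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$, where the number of agents tolerated by $\mathcal C_k$ grows as $2^k$. Level $k$ is explored at a rate proportional to $4^{-k}$, and its comparisons enter the score with a factor $2^{-k}$. With these rates, all levels have the same variance budget and the same exploration budget. A single estimator can therefore serve all levels, and the server never has to decide which level is correct.

### 4.2 Algorithm: BR-LP

Fix $\delta\in(0,1)$, and let $L=\lceil\log_2(8N/\delta)\rceil$ and $\ell=\log(8|\mathcal F|/\delta)$. The inputs are $d$ and $R$ satisfying
$$
d\ge\max\{1,\dim(\mathcal F,2^{-L-1})\},\qquad R\ge\sqrt{dN\ell}+Pd\ell. \tag{1}
$$
Set
$$
K=4Ld,\quad \kappa=d+\sqrt{d\min\{T,N/\ell\}},\quad \beta=400L^2R,\quad \eta=\ell/\beta,\quad \tau=180L^2(\kappa+dT/\kappa).
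$$
For *levels* $k=0,\dots,\lceil\log_2(\kappa/d)\rceil$ and *scales* $j\in[L]$, set
$$
B_k=\min\{M,2^kR/\kappa\},\qquad \Delta_j=2^{-j},\qquad c_{k,j}=2^kK+\kappa\Delta_j,\qquad \rho_{k,j}=2^{-k}/c_{k,j}.
$$

In interaction $n$, the algorithm builds a short sequence of decisions $Z_{n,k,j}$, called a *block*, for each pair $(k,j)$. A *probe* is a triple $(k,j,z)$ with $z\in Z_{n,k,j}$. Given a probe and an observation $o$, the weighted comparison of $f$ against $g$ is
$$
\chi_n(f,g;o)=c_{k,j}\,\frac{f(z,\phi)-g(z,\phi)}{\max\{\Delta_j,\|f-g\|_{Z_{n,k,j}}\}}\left(\phi(o)-\frac{f(z,\phi)+g(z,\phi)}{2}\right). \tag{2}
$$
Here $\phi$ attains $D_z(f,g)$ and is the same for $(f,g)$ and $(g,f)$. Thus $\chi_n$ is antisymmetric in $f$ and $g$.

---

**Algorithm 1: Byzantine-Robust Layered Probing (BR-LP)**

Initialize the weights $W(f)=1/|\mathcal F|$. For each agent $i$, initialize the *active set* $A_i=\mathcal F$ and the *accounts* $S_i(f)=0$. In each round, do the following.

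**1. Confidence sets.** For each level $k$, let
$$
\mathcal C_k=\Big\{f:\ |\{i:f\notin A_i\}|\le B_k\ \text{ and }\ \sum_{i=1}^M\min\{S_i(f),\tau\}\ge-40\cdot2^k\beta\Big\}. \tag{3}
$$

**2. Decisions.** For each interaction $n$ of the round, let $\bar q_n$ be $W$ normalized on $A_{i_n}$. Let
$$
\bar V_n=\mathbb E_{g\sim\bar q_n}V_g,\qquad \mathrm{gap}_n(z)=\max_{z'\in\mathcal Z_n}\bar V_n(z')-\bar V_n(z).
$$
Start each block $Z=Z_{n,k,j}$ empty. While some $z\in\mathcal Z_n$ and $f\in\mathcal C_k$ satisfy
$$
\mathrm{gap}_n(z)\le2\Delta_j,\qquad |V_f(z)-\bar V_n(z)|>\Delta_j,\qquad \mathbb E_{g\sim\bar q_n}\|f-g\|_Z\le\Delta_j/4, \tag{4}
$$
append $z$ to $Z$ and call $f$ its *witness*. Select each probe $(k,j,z)$ with probability $\rho_{k,j}$, in which case $z_n=z$. With the remaining probability, play a maximizer of $\bar V_n$ over $\mathcal Z_n$.

**3. Updates.** Process the round's reports in order. For report $n$, let $q_n$ be the current $W$ normalized on $A_{i_n}$. If a probe was selected, compute $\hat r_n(f)=\mathbb E_{g\sim q_n}\chi_n(f,g;\hat o_n)$ for all $f\in A_{i_n}$, and update
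$$
W(f)\leftarrow W(f)(1+\eta\hat r_n(f)),\qquad S_{i_n}(f)\leftarrow S_{i_n}(f)+\eta^{-1}\log(1+\eta\hat r_n(f)).
$$
Remove $f$ from $A_{i_n}$ if $S_{i_n}(f)$ is now more than $\tau$ below its largest past value.

---

Appendix A verifies that these steps are well defined.

**Computation.** The algorithm enumerates pairs of models and searches over the decision set, so it is not efficient for exponentially large classes. It also uses one exchange with the server per interaction.

### 4.3 Regret Bounds

**Theorem 4.1 (Upper Bound).** Suppose that Assumption 3.1 and (1) hold. With probability at least $1-\delta$, if the number of corrupted agents satisfies $B\le R/d$, then BR-LP has
$$
\mathrm{Reg}=O\!\left(L^3\Big(R+\frac{dB^2T}{R}\Big)\right).
$$

The algorithm does not use $B$, and the bound holds for the realized value of $B$. The parallelism term $Pd\ell$ in (1) is of lower order when $N\ge P^2d\ell$.

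For the lower bounds, consider $d$-armed bandits with $d\ge2$ and Bernoulli rewards of means $(1+\theta_a)/2$, where $\|\theta\|_2\le1$. The agents act in round-robin order. This class has eluder dimension at most $d$, because no arm can repeat in Definition 3.2.

**Theorem 4.2 (Lower Bound).** Suppose that an algorithm has expected regret at most $R$ on all such bandits when no agent is corrupted. For every $B\in[M]$, some such bandit and some adversary corrupting at most $B$ agents give
$$
\mathbb E[\mathrm{Reg}]\ge c\min\{N,\ dB^2T/R\}.
$$
If $B\ge256R/d$, they can be chosen so that $\mathbb E[\mathrm{Reg}]\ge cN$.

The adversary in Theorem 4.2 chooses whom to corrupt as the process unfolds. In the contextual setting, the quadratic term does not depend on that ability.

**Theorem 4.3 (Fixed Byzantine Set).** Suppose that the guarantee $R$ in Theorem 4.2 also holds when each agent's available arms depend on its past pulls. For every $1\le B\le\min\{M,R/d\}$, some such instance and some adversary that fixes at most $B$ Byzantine agents in advance give
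$$
\mathbb E[\mathrm{Reg}]\ge \frac{c\,dB^2T}{R\log(8M)}.
$$

**Remark 4.4.** When $T=1$, the adversary simply alters $B$ observations. The quadratic regime is then empty, and we recover the all-or-nothing behavior of tolerance thresholds (He et al., 2022; Ye et al., 2024). For long horizons the picture changes. If $R\ge dM$, Theorem 4.1 applies to every $B\le M$, and there is no point at which the guarantee abruptly fails.

### 4.4 Proof Sketch

We outline the proof of Theorem 4.1. The complete argument is in Appendices A and C. Let $k_*$ be the smallest level with $B_{k_*}\ge B$, and let $\beta_*=2^{k_*}\beta$. Define
$$
\psi_j(u)=\frac{u^2}{\max\{\Delta_j,u\}},\qquad e_n(f)=\sum_{k,j}2^{-k}\,\mathbb E_{g\sim q_n}\psi_j\big(\|f-g\|_{Z_{n,k,j}}\big),\qquad e_n=e_n(f^*).
$$

**Step I. Regret Decomposition.** If $f^*\in\mathcal C_{k_*}$, the stopping rule (4) ensures that every relevant error in $\bar V_n$ is visible on some block of level $k_*$. The regret of interaction $n$ is then $O(2^{k_*}e_n+\mathrm{gap}_n(z_n)+1/N)$.

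**Step II. Estimation Error and Confidence Sets.** The updates conserve total weight, and the expected score of $f^*$ in a clean interaction is about $e_n/2$. Since each corrupted agent can remove only $O(\tau)$ from this score, we obtain the following lemma.

**Lemma 4.5.** Suppose that $\beta\le N$ and $B\le R/d$. On the event of Lemma A.3, which has probability at least $1-\delta$:

- **(a)** $\sum_{n\text{ clean}}e_n\le40\beta_*$.
- **(b)** $f^*\in\mathcal C_{k_*}$ in every round.
- **(c)** If $f\in\mathcal C_k$ in some round, then $\sum_m e_m(f)\le688\cdot2^k\beta_*$. The sum is over the clean interactions of earlier rounds in which $f$ was active.

**Step III. Bounding the Cost of Probing.** Part (c) and the eluder dimension limit how often a level can find new witnesses. The factor $4^{-k}$ in the probing rate cancels the growth of this limit, so each level costs $O(\beta_*)$. The total regret is $O(L4^{k_*}\beta)$, and $4^{k_*}=O(1+dB^2T/R^2)$.

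## 5 Linear Bandits and Model-Based RL

### 5.1 The Regret Frontier for Linear Contextual Bandits

Let the decisions and the parameter $\theta$ lie in the unit ball of $\mathbb R^p$, where $p\ge2$. Rewards lie in $[0,1]$ and have mean $(1+\langle\theta,z\rangle)/2$. For a given algorithm, let $\mathfrak R(B)$ be its worst-case expected regret with at most $B$ corrupted agents. Define $R_{\min}=\frac1{16}\min\{N,p\sqrt N\}$ and
$$
\Psi_R(B)=\begin{cases}\min\{N,\ R+pB^2T/R\},&B\le256R/p,\\ N,&\text{otherwise.}\end{cases}
$$

**Theorem 5.1 (Regret Frontier).** Let $P\le\max\{1,\sqrt N/p\}$. For every algorithm, $R=\mathfrak R(0)$ satisfies $R\ge R_{\min}$, and $\mathfrak R(B)\ge c\,\Psi_R(B)$ for all $B\le M$. Conversely, for every $R\ge R_{\min}$, a single algorithm has $\mathfrak R(B)=\tilde O(\Psi_R(B))$ for all $B\le M$.

**Remark 5.2.** With the optimal choice $R\asymp p\sqrt{MT}$ for honest agents and $T\ge M$, the frontier is $p\sqrt{MT}+B^2\sqrt{T/M}$, truncated at $N$. Up to $\sqrt{pM}$ Byzantine agents are therefore tolerated at no cost in rate.

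Learning separately gives regret $\tilde O(Mp\sqrt T)$ for every $B$ (Abbasi-Yadkori et al., 2011). For $T\gg p^2$, retaining this guarantee for all $B$ requires $R\gtrsim M\sqrt T$, up to logarithmic factors. The best speedup that is never worse than learning separately is thus $\tilde\Theta(\min\{p,\sqrt M\})$.

If $B$ is known, optimizing over $R$ gives the minimax regret $\tilde\Theta(\min\{N,\ p\sqrt N+B\sqrt{pT}+Bp\})$.

### 5.2 Model-Based RL

Consider episodic MDPs with horizon $H$ and Markov policies. The rewards are known, nonnegative, and sum to at most one along any state-action sequence. The adversary chooses the initial states. We consider two standard classes, with the norm bounds below required for every function $u$ from states to $[0,1]$.

- *Linear MDPs:* $\mathsf P_f^h(\cdot|s,a)=\langle\varphi(s,a),\mu_f^h(\cdot)\rangle$, with $\|\varphi(s,a)\|\le1$ and $\|\int u\,d\mu_f^h\|\le\sqrt p$.
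- *Linear mixture MDPs:* $\mathsf P_f^h(\cdot|s,a)=\langle\varphi(\cdot|s,a),\theta_f^h\rangle$, with $\|\int u(s')\varphi(ds'|s,a)\|\le1$ and $\|\theta_f^h\|\le\sqrt p$.

**Theorem 5.3.** If $\mathcal F$ consists of models of either type with a common $p$-dimensional feature map, then Theorem 4.1 applies with $d=\tilde O(pH^2)$. Hence BR-LP has regret $\tilde O(R+pH^2B^2T/R)$ for all $B\le R/d$.

Both theorems of this section are proved in Appendix D.

## 6 Conclusion and Future Work

An algorithm's regret with honest agents determines how well it can resist an unknown number of Byzantine agents. The optimal profile is flat, then quadratic in $B$, and finally linear in the number of interactions. BR-LP attains this profile under general function approximation, and for linear contextual bandits no algorithm does better by more than logarithmic factors.

Several questions remain. (1) Our lower bounds use either adaptive corruptions or adaptive decision sets. If both are fixed in advance, randomly auditing agents may give a better trade-off. (2) We do not claim that the dependence on $H$ is optimal. (3) It would be useful to attain the frontier with efficient computation and little communication, and to handle reports that depend on all observations of a parallel round.

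## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Awerbuch, R. Kleinberg. Competitive collaborative learning. *Journal of Computer and System Sciences*, 2008.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu. Byzantine-robust online and offline distributed reinforcement learning. AISTATS, 2023. arXiv:2206.00165.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
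- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- A. Jadbabaie, H. Li, J. Qian, Y. Tian. Byzantine-robust federated linear bandits. arXiv:2204.01155, 2022.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Coordinated attacks against contextual bandits: Fundamental limits and defense mechanisms. ICML, 2022.
- Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC, 2023.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
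- A. Mitra, A. Adibi, G. Pappas, H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. NeurIPS, 2022. arXiv:2206.02834.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.
- C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML, 2023.
- C. Ye, J. He, Q. Gu, T. Zhang. Towards robust model-based reinforcement learning against adversarial corruption. ICML, 2024.

## A Proof of the Upper Bound

The supporting lemmas stated here are proved in Appendix C.

### A.1 Parameters and Supporting Lemmas

Let $b=9L\kappa$ and $v=L^2K=4L^3d$. Since $\kappa/d\le2\sqrt N$, there are at most $L$ levels. Every level has $2^k\le2\kappa/d$, so $c_{k,j}\le b$. By (1), $\kappa\ell\le R$, $Pd\ell\le R$ and $dN\ell\le R^2$. It follows that
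$$
\eta(2PK+bL)\le1/20,\qquad \eta vN\le\beta,\qquad 4b\le\tau. \tag{5}
$$
We also have
$$
B_k\kappa\le2^kR,\qquad B_kdT/\kappa\le2^kR,\qquad B_k\tau\le2^k\beta. \tag{6}
$$
The first inequality holds by definition. For the second, if $T\le N/\ell$, then $dT/\kappa\le\kappa$. Otherwise $B_kdT/\kappa\le dN/\sqrt{dN/\ell}\le R$. The third follows from the first two.

Say that a model $f'$ *fits* a sequence $Z$, in interaction $n$ and at scale $j$, if $\mathbb E_{g\sim\bar q_n}\|f'-g\|_Z\le\Delta_j/4$.

**Lemma A.1 (Blocks).** Let $(z_1,\dots,z_t)$ be an initial segment of $Z_{n,k,j}$, with witnesses $f_1,\dots,f_t$. If $f'\in\mathcal F$ fits this segment, then for all $l\le t$,
$$
|V_{f_l}(z_l)-V_{f'}(z_l)|>3\Delta_j/4,\qquad \|f_l-f'\|_{(z_1,\dots,z_{l-1})}\le\Delta_j/2 .
$$
Moreover, every block has length at most $d+1$.

Consequently,
$$
\sum_{k,j}2^{-k}|Z_{n,k,j}|\le2L(d+1)\le K. \tag{7}
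$$
Since $\rho_{k,j}\le4^{-k}/K$, the probe probabilities sum to at most one. Since $|\eta\hat r_n|\le\eta b\le1/20$, the weights stay positive. Antisymmetry gives $\mathbb E_{f\sim q_n}\hat r_n(f)=0$ for every possible report. Hence $\sum_fW(f)=1$ at all times. It also follows that some active model has a nonnegative score in each update, so active sets never become empty.

Let $\mathbb E_n$ denote expectation given everything before the server's random draw in interaction $n$. This conditioning determines $q_n$, the blocks, and whether $n$ is clean. Let $a_n(f)$ be the indicator that $n$ is clean and $f$ is active for $i_n$. Define the scores of the *true* observation by
$$
r_n(f)=a_n(f)\,\mathbb E_{g\sim q_n}\chi_n(f,g;o_n),\qquad x_n(f)=\eta^{-1}\log(1+\eta r_n(f)),
$$
with $\chi_n=0$ if no probe was selected. Then $|r_n|\le b$, $|x_n|\le2|r_n|$, and $r_n-\eta r_n^2\le x_n\le r_n$. At any time, let $S_i^\circ(f)$ be the sum of $x_m(f)$ over agent $i$'s interactions so far.

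**Lemma A.2 (Moments).** Suppose that $\beta\le N$. If $a_n(f)=1$, then
$$
\mathbb E_nr_n(f)\le e_n-e_n(f)/4+\eta v,\qquad \mathbb E_nr_n(f)^2\le v+\kappa e_n(f).
$$
If $a_n(f^*)=1$, then $\mathbb E_nr_n(f^*)\ge e_n/2-\eta v$.

**Lemma A.3 (Concentration).** Suppose that $\beta\le N$. With probability at least $1-\delta$, the following statements hold at all times. Sums over $m$ run over the clean interactions so far.

- **(E1)** The sum of $x_m(f^*)$ over any run of consecutive clean interactions of one agent is at least $-\tau$.
- **(E2)** $S_i^\circ(f^*)\le\sum_{m:i_m=i}e_m+\tau$ for all $i$.
- **(E3)** $\sum_iS_i^\circ(f^*)\ge\frac14\sum_ma_m(f^*)e_m-7\beta$.
- **(E4)** $\sum_iS_i^\circ(f)\le\sum_me_m-\frac18\sum_ma_m(f)e_m(f)+3\beta$ for all $f$.
- **(E5)** $\bar q_n\le2q_n$ pointwise for all $n$.
- **(E6)** $\sum_m\mathrm{gap}_m(z_m)\le2\sum_m\mathbb E_m\mathrm{gap}_m(z_m)+L$.

**Lemma A.4 (Counting).** Fix $\Delta=\Delta_j$ and $\Lambda\ge1$, and let $Z_1,\dots,Z_t$ be sequences of decisions. Suppose that each element $z$ of each $Z_n$ has a model $f_z\in\mathcal F$ with the following properties:

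- $|V_{f_z}(z)-V_{f^*}(z)|>3\Delta/4$;
- the distance between $f_z$ and $f^*$ on the part of $Z_n$ before $z$ is at most $\Delta/2$;
- $\sum_{m<n}\min\{1,\|f_z-f^*\|_{Z_m}^2/\Delta^2\}\le\Lambda$.

Then $\sum_n|Z_n|\le16d\Lambda$.

### A.2 Proof of Theorem 4.1

If $\beta>N$, the claim follows from $\mathrm{Reg}\le N$. Otherwise, work on the event of Lemma A.3 and suppose that $B\le R/d$. The top level has $B_k\ge\min\{M,R/d\}$, so $k_*$ exists. If $k_*\ge1$, then $2^{k_*-1}R/\kappa<B$. Using $\kappa^2\le2d^2+2dT$, we get in all cases
$$
4^{k_*}\le1+4B^2\kappa^2/R^2\le9+8dB^2T/R^2. \tag{8}
$$

Call a block *informative* if $f^*$ does not fit it. We have $\psi_j(u)\ge u/2-\Delta_j/16$ for all $u\ge0$. This is clear for $u\ge\Delta_j$, and for $u\le\Delta_j$ the difference is $(u-\Delta_j/4)^2/\Delta_j$. Together with (E5), it gives
$$
Z_{n,k,j}\text{ informative}\quad\Longrightarrow\quad \Delta_j\le32\cdot2^ke_n. \tag{9}
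$$

**Regret decomposition.** Let $\xi_n=64\cdot2^{k_*}e_n+1/N$. We claim that every $z\in\mathcal Z_n$ satisfies
$$
|V_{f^*}(z)-\bar V_n(z)|\le\mathrm{gap}_n(z)+\xi_n. \tag{10}
$$
Call the left side $\epsilon$, and assume that $\epsilon>\max\{\mathrm{gap}_n(z),1/N\}$. Choose $j\in[L]$ with $\Delta_j<\epsilon\le2\Delta_j$. The pair $(z,f^*)$ satisfies the first two conditions of (4), and $f^*\in\mathcal C_{k_*}$ by Lemma 4.5(b). Since the construction of $Z_{n,k_*,j}$ stopped, that block is informative. Then (9) gives $\epsilon\le\xi_n$, which proves (10).

Apply (10) to the optimal decision and to $z_n$. By Assumption 3.1 and Lemma 4.5(a),
$$
\mathrm{Reg}\le2+\sum_{n\text{ clean}}\big(2\xi_n+2\,\mathrm{gap}_n(z_n)\big)=O(2^{k_*}\beta_*)+2\sum_{n\text{ clean}}\mathrm{gap}_n(z_n). \tag{11}
$$
By (4), $\mathbb E_n\mathrm{gap}_n(z_n)\le\sum_{k,j}2\Delta_j\rho_{k,j}|Z_{n,k,j}|$. We bound the two kinds of blocks separately.

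**Informative blocks.** By (7), (9) and $\rho_{k,j}\le4^{-k}/K$, they contribute at most $64e_n$ in interaction $n$. Their total over clean interactions is $O(\beta_*)$.

**Other blocks.** Fix $(k,j)$, and consider the blocks $Z_{n,k,j}$ of clean interactions that $f^*$ fits. By Lemma A.1, their witnesses satisfy the first two conditions of Lemma A.4. For any $f$, the triangle inequality through $g\sim q_m$ and the bound $\min\{1,u^2/\Delta_j^2\}\le\psi_j(u)/\Delta_j$ give
$$
\min\Big\{1,\frac{\|f-f^*\|_{Z_{m,k,j}}^2}{\Delta_j^2}\Big\}\le\frac{2^{k+1}}{\Delta_j}\big(e_m(f)+e_m\big). \tag{12}
$$
Let $f\in\mathcal C_k$ be a witness in interaction $n$. The clean interactions $m<n$ fall into three groups:

- At most $P$ are in the current round.
- At most $B_kT$ are in earlier rounds and have $f$ inactive, by the first condition in (3).
- Over the rest, $\sum_m(e_m(f)+e_m)\le728\cdot2^k\beta_*$, by Lemma 4.5(a) and (c).

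By (12), Lemma A.4 therefore applies with $\Lambda=1456\cdot4^k\beta_*/\Delta_j+B_kT+P$. We have $\rho_{k,j}\le4^{-k}/K$ and $\Delta_j\rho_{k,j}\le2^{-k}/\kappa$. So these blocks contribute at most
$$
32d\,\Delta_j\rho_{k,j}\Lambda\le32d\Big(\frac{1456\beta_*}{K}+\frac{B_kT}{2^k\kappa}+\frac PK\Big)=O\Big(\frac{\beta_*}{L}+R\Big),
$$
where we used (6) and $P\le R$. Summing over at most $L^2$ pairs $(k,j)$ gives $O(L\beta_*)$.

By (E6) and (11), $\mathrm{Reg}=O(2^{k_*}\beta_*+L\beta_*)=O(L4^{k_*}\beta)$. Substituting (8) and $\beta=400L^2R$ proves the theorem. ∎

## B Proof of the Lower Bounds

Number the arms $0,\dots,d-1$, and encode a reward $o$ as $y=2o-1\in\{\pm1\}$. For $0<\Delta\le1/2$, the *null instance* has $\theta_0=\Delta/2$ and $\theta_a=0$ for $a\ge1$. *Instance $a$* changes $\theta_a$ to $\Delta$. Let $\mathbb E^0$ denote expectation in the null instance without corruption.

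In the null instance, each pull of an arm other than $0$ costs $\Delta/4$. Hence there is an arm $a\ge1$ whose expected total number of pulls $\nu$ satisfies
$$
\nu\le\frac{4R}{\Delta(d-1)}\le\frac{8R}{\Delta d}. \tag{13}
$$
Fix this arm. In each case below we prove a lower bound of $N\Delta/128$. If $\nu>N/32$, the null instance already gives this bound, so we assume $\nu\le N/32$.

### B.1 Masking an Arm

The *transcript* consists of the server's randomness, its decisions and the reports. Fix $\alpha\in[0,1)$. For agent $i$, let $U_i$ be the product of $1+\Delta y$ over its reported outcomes of arm $a$ so far. Let $G_i$ be the maximum of $1/(1-\alpha)$ and all values of $U_i$ so far, and let $w_i=U_i/G_i\le1$.

**Lemma B.1 (Masking).** In instance $a$, there is an adversary with no limit on corruptions that has the following properties.

- Initially it corrupts each agent independently with probability $\alpha$.
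- It corrupts an agent later only when reporting the agent's true outcome of arm $a$ would increase $G_i$.
- The transcript has the same distribution as in the null instance without corruption.
- Given the transcript, the agents are uncorrupted independently, with probabilities $w_i$.

*Proof.* We maintain the last two properties by induction. They hold initially because $w_i=1-\alpha$. Outcomes of arms other than $a$ have the same distribution in both instances and are reported truthfully.

Suppose that agent $i$ pulls $a$. Let $G_i(y)$ and $w_i(y)$ be the values that would result from reporting $y$. If $i$ is uncorrupted and observes $y$, leave it uncorrupted with probability $G_i/G_i(y)$, and otherwise corrupt it. A corrupted agent, whether new or old, reports $y$ with probability proportional to $1-w_i(y)$.

Given the transcript, the probability that $i$ stays uncorrupted and reports $y$ is
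$$
w_i\cdot\frac{1+\Delta y}{2}\cdot\frac{G_i}{G_i(y)}=\frac{w_i(y)}2 .
$$
The remaining probability is $\sum_y(1-w_i(y))/2$, and the report $y$ receives the share $(1-w_i(y))/2$. Thus the report is uniform on $\{\pm1\}$, and given the report $y$, agent $i$ is uncorrupted with probability $w_i(y)$. The step does not involve the status of any other agent, so independence is preserved. ∎

### B.2 Proof of Theorem 4.2

Take $\alpha=0$. Let $\nu_i$ be the expected number of pulls of $a$ by agent $i$ under $\mathbb E^0$. The running sum $Y_t$ of these outcomes is a martingale whose final value has second moment $\nu_i$. Using $\Delta y-\Delta^2\le\log(1+\Delta y)\le\Delta y$ and Doob's $L^2$ inequality,
$$
\Pr(i\text{ is corrupted})=\mathbb E^0[1-w_i]\le\mathbb E^0[\log G_i-\log U_i]\le\Delta\,\mathbb E^0\max_t|Y_t|+\Delta^2\nu_i\le2\Delta\sqrt{\nu_i}+\Delta^2\nu_i .
$$
A probability is at most one, so this one is at most $3\Delta\sqrt{\nu_i}$. It is also at most $\nu_i$, because a corruption requires a pull of $a$. By Cauchy–Schwarz and (13), the number $Q$ of corrupted agents satisfies
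$$
\mathbb E\,Q\le\min\Big\{\sqrt{72MR\Delta/d},\ \frac{8R}{\Delta d}\Big\}.
$$

For the first claim, choose $\Delta=\min\{1/2,\ dB^2/(18432MR)\}$. For the second, choose $\Delta=1/2$. In both cases $\mathbb E\,Q\le B/16$. By Markov's inequality, with probability at least $1/2$ we have $Q\le B/4$ and at most $N/4$ pulls of arm $a$. On this event, agents that are never corrupted pull other arms at least $N/2$ times, each at a cost of at least $\Delta/4$.

The actual adversary follows Lemma B.1 and stops before it would exceed $B$ corruptions. The two processes coincide on the event above, so the expected regret is at least $N\Delta/16$. Substituting the two values of $\Delta$ proves both claims. ∎

### B.3 Proof of Theorem 4.3

For a small absolute constant $c_1$, set
$$
\alpha=\frac{B}{32M},\qquad \Delta=\frac{c_1dB^2}{MR\log(8M)},\qquad m=\Big\lceil\frac{256R}{M\Delta d}\Big\rceil .
$$
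In every instance, remove an arm other than $0$ from an agent's decision set once that agent has pulled it $m$ times. The decision sets are functions of the transcript, so (13) and Lemma B.1 still apply.

Since $B\le R/d$, we have $\Delta\le c_1B/(M\log(8M))$. For sufficiently small $c_1$, this gives $\Delta\le1/2$ and
$$
m\Delta^2\le\frac{256R\Delta}{Md}+\Delta^2\le\frac{257c_1B^2}{M^2\log(8M)}\le\frac{\alpha^2}{8\log(8M)}\le\frac\alpha2 .
$$

A later corruption of an agent requires $\Delta\sum_{l\le t}y_l>\log\frac1{1-\alpha}\ge\alpha$ for some $t\le m$. Here $y_1,y_2,\dots$ are the agent's true outcomes of arm $a$, which are independent with mean $\Delta$. By the maximal Hoeffding inequality, this has probability at most $\exp(-\alpha^2/(8m\Delta^2))\le1/(8M)$.

Each of the following events therefore has probability at most $1/8$. The first bound is a union bound, and the others use Markov's inequality.

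- Some agent is corrupted after the start.
- More than $B/4$ agents are corrupted at the start.
- More than $M/4$ agents exhaust arm $a$; their expected number is at most $\nu/m\le M/32$.
- Arm $a$ is pulled more than $N/4$ times.

If none of them occurs, there are at least $N/4$ interactions in which an honest agent has arm $a$ available and pulls another arm.

The actual adversary keeps the initial draw if it contains at most $B$ agents, and otherwise corrupts nobody. It stops masking if a later corruption is called for. Its expected regret is at least $\frac12\cdot\frac N4\cdot\frac\Delta4$, which proves the theorem. ∎

## C Proof of Supporting Lemmas

**Proof of Lemma A.1.** Since $f'$ fits the segment,
$$
|V_{f'}(z_l)-\bar V_n(z_l)|\le\mathbb E_{g\sim\bar q_n}D_{z_l}(f',g)\le\Delta_j/4.
$$
The second condition of (4) now gives the first inequality. Both $f_l$ and $f'$ fit $(z_1,\dots,z_{l-1})$, so the triangle inequality gives the second.

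If a block reaches length $t$, its witness $f_t$ fits the first $t-1$ elements. Those elements then satisfy Definition 3.2 with $\bar f=f_t$ and $\epsilon'=3\Delta_j/4\ge2^{-L-1}$. Hence $t-1\le d$. ∎

**Proof of Lemma A.2.** Fix $g$. We first compute the mean of $\chi_n(f,g;o_n)$ as if $f^{\rm true}=f^*$. Since $\rho_{k,j}c_{k,j}=2^{-k}$, Assumption 3.1 and (7) show that this changes the mean by at most $K/N$. This is at most $\eta v$, because $\beta\le N$ implies $\eta\ge1/N$.

Omitting the arguments $(z,\phi)$, we have
$$
(f-g)\Big(f^*-\frac{f+g}2\Big)=(f-g)(f^*-g)-\frac{(f-g)^2}2\le D_z(f,g)D_z(f^*,g)-\frac{D_z(f,g)^2}{2}.
$$
For a block $Z=Z_{n,k,j}$, write $u=\|f-g\|_Z$, $u_*=\|f^*-g\|_Z$ and $\sigma=\max\{\Delta_j,u\}$. If $f=f^*$, the block contributes exactly $2^{-k}\psi_j(u)/2$ to the mean. In general, by Cauchy–Schwarz, it contributes at most $2^{-k}(uu_*/\sigma-\psi_j(u)/2)$.

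We claim that $uu_*/\sigma\le\psi_j(u_*)+\psi_j(u)/4$. If $u_*\ge\Delta_j$, then $uu_*/\sigma\le u_*=\psi_j(u_*)$. Otherwise the claim follows from $uu_*\le u_*^2+u^2/4$ and $\sigma\ge\Delta_j$. Summing over blocks and averaging over $g\sim q_n$ gives both bounds on the mean.

The contribution of the block to $\mathbb E_n\chi_n^2$ is at most
$$
\rho_{k,j}c_{k,j}^2\,\frac{u^2}{\sigma^2}=(K+2^{-k}\kappa\Delta_j)\frac{u^2}{\sigma^2}\le K+2^{-k}\kappa\,\psi_j(u).
$$
Summing over at most $L^2$ blocks and applying Jensen's inequality in $g$ gives the second-moment bound. ∎

**Proof of Lemma A.3.** Let $\lambda_0=1/(20b)$. By (5), $\eta\le\lambda_0$. For $\lambda\in\{\eta,\lambda_0\}$ we have $\lambda\kappa\le1/20$. Lemma A.2 and the bounds relating $x_m$ to $r_m$ give
$$
\mathbb E_m\big[-x_m(f^*)+\lambda x_m(f^*)^2\big]\le a_m(f^*)\Big(-\frac{e_m}2+\eta v+5\lambda(v+\kappa e_m)\Big)\le a_m(f^*)\Big(-\frac{e_m}4+6\lambda v\Big), \tag{14}
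$$
$$
\mathbb E_m\big[r_m(f)+\lambda r_m(f)^2\big]\le a_m(f)\Big(e_m-\frac{e_m(f)}8+2\lambda v\Big). \tag{15}
$$
We now apply Lemma E.1 several times, using $x_m\le r_m$ for upper bounds.

*(E1) and (E2).* Take $\lambda=\lambda_0$ and $u=L$, and note that $6\lambda_0vT+L/\lambda_0\le\tau$. For each agent and each $t\in[T]$, apply (14) to the agent's interactions from its $t$-th onward. This gives (E1). Applying (15) with $f=f^*$ to each agent gives (E2).

*(E3) and (E4).* Take $\lambda=\eta$ and $u=\ell$, and use all interactions. Since $\ell/\eta=\beta$ and $\eta vN\le\beta$, inequality (14) gives (E3), and (15) gives (E4) for each $f$.

*(E5).* Let $X_n=c_{k,j}$ if a probe of type $(k,j)$ is selected in interaction $n$, and let $X_n=0$ otherwise. Whether or not $n$ is clean, $|\hat r_n|\le X_n\le b$, and $\mathbb E_nX_n\le K$ by (7). Apply Lemma E.1 to each round with $\lambda=1/b$ and $u=L$. The sum of $X_n$ over the round is at most $2PK+bL$. By (5), every log-weight moves by at most $2\eta\sum_nX_n\le0.1$ within the round. Since an agent appears only once in a round, $\bar q_n$ and $q_n$ are normalized on the same set. Thus $\bar q_n\le e^{0.2}q_n\le2q_n$.

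*(E6).* Apply Lemma E.1 to $\mathrm{gap}_m(z_m)\in[0,1]$ on clean interactions, with $\lambda=1$ and $u=L$.

The total failure probability is at most $4Ne^{-L}+2|\mathcal F|e^{-\ell}\le\delta$. ∎

**Proof of Lemma 4.5.** We first compare the actual accounts with $S_i^\circ$, at an arbitrary time. For an uncorrupted agent, $S_i=S_i^\circ$.

For any agent, the retirement rule ensures that an account never falls more than $\tau+2b$ below any of its earlier values. For a corrupted agent, let $S^-$ be the account of $f$ just before the agent's last clean interaction, or $0$ if there was none. Then $|S_i^\circ(f)-S^-|\le2b$. Since $4b\le\tau$,
$$
S_i(f)\ge S_i^\circ(f)-2\tau,\qquad S_i(f)\ge-2\tau,\qquad S_i^\circ(f)\ge-2\tau. \tag{16}
$$
By (6), $B\tau\le\beta_*$. Hence
$$
\Big|\sum_i\min\{S_i(f),\tau\}-\sum_i\min\{S_i^\circ(f),\tau\}\Big|\le3B\tau\le3\beta_*. \tag{17}
$$

By (E1), an uncorrupted agent never retires $f^*$. So $a_m(f^*)=1$ for all clean $m$, and at most $B$ agents retire $f^*$.

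*(a)* Since $W(f^*)\le1$, we have $\sum_iS_i(f^*)=\eta^{-1}\log(|\mathcal F|W(f^*))\le\beta$. By (16) and (E3),
$$
\tfrac14\sum_me_m-7\beta\le\sum_iS_i^\circ(f^*)\le\beta+2\beta_* .
$$
Therefore $\sum_me_m\le40\beta_*$.

*(b)* By (E2), $\min\{S_i^\circ(f^*),\tau\}\ge S_i^\circ(f^*)-\sum_{m:i_m=i}e_m$. Summing over $i$ and using (E3), part (a) and (17),
$$
\sum_i\min\{S_i(f^*),\tau\}\ge-\tfrac34\sum_me_m-7\beta-3\beta_*\ge-40\beta_* .
$$
Both conditions in (3) thus hold at level $k_*$.

*(c)* Evaluate all sums at the start of the round. If $f\in\mathcal C_k$, then (3) and (17) give $\sum_iS_i^\circ(f)\ge-40\cdot2^k\beta-3\beta_*$. By (E4) and part (a),
$$
\tfrac18\sum_ma_m(f)e_m(f)\le40\cdot2^k\beta+3\beta_*+40\beta_*+3\beta\le86\cdot2^k\beta_* .
$$
This proves (c). ∎

**Proof of Lemma A.4.** Select each sequence $Z_n$ independently with probability $1/(8\Lambda)$. Say that $z\in Z_n$ *survives* if $Z_n$ is selected and
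$$
\sum_{m<n,\ Z_m\text{ selected}}\min\{1,\|f_z-f^*\|_{Z_m}^2/\Delta^2\}<1/4 .
$$
This sum has mean at most $1/8$ and is independent of the selection of $Z_n$. By Markov's inequality, each element survives with probability at least $1/(16\Lambda)$.

List the survivors in their original order. For a survivor $z$, no term of the sum above is truncated. The squared distance between $f_z$ and $f^*$ on the earlier survivors is therefore at most $\Delta^2/4+\Delta^2/4\le(3\Delta/4)^2$. So the survivors satisfy Definition 3.2 with $\bar f=f^*$ and $\epsilon'=3\Delta/4$, and there are at most $d$ of them. Taking expectations gives $\sum_n|Z_n|/(16\Lambda)\le d$. ∎

## D Auxiliary Results

### D.1 Bounding the Eluder Dimension

The next lemma is the standard elliptical argument for bilinear classes (Du et al., 2021), stated for Definition 3.2.

**Lemma D.1.** Suppose that for each $\bar f\in\mathcal F$ there are vectors $X_h(z,f),Y_h(z,f)\in\mathbb R^p$, $h\in[H]$, of norm at most $G$, such that for all $z,z',f,f'$,
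$$
|V_f(z)-V_{\bar f}(z)|\le\sum_h|\langle X_h(z,f),Y_h(z,f)\rangle|,\qquad |\langle X_h(z',f'),Y_h(z,f)\rangle|\le2D_{z'}(f,\bar f).
$$
Then $\dim(\mathcal F,\epsilon)=O\big(pH^2\log(2H+GH/\epsilon)\big)$ for $\epsilon\le1$.

*Proof.* Take a sequence of length $n$ as in Definition 3.2. Write $X_{h,t},Y_{h,t}$ for the vectors at $(z_t,f_t)$, and let
$$
\Sigma_{h,t}=(\epsilon'/G)^2I+\sum_{l<t}X_{h,l}X_{h,l}^\top.
$$
The second hypothesis gives $\|Y_{h,t}\|_{\Sigma_{h,t}}^2\le5\epsilon'^2$. The first then gives $\sum_h\|X_{h,t}\|_{\Sigma_{h,t}^{-1}}>1/\sqrt5$. By Cauchy–Schwarz,
$$
\sum_h\min\{1,\|X_{h,t}\|_{\Sigma_{h,t}^{-1}}^2\}\ge\frac1{5H}.
$$
Summing over $t$ and applying Lemma E.2 yields $n/p\le10H^2\log(1+(n/p)G^4/\epsilon^2)$. Solving for $n/p$ proves the claim. ∎

**Proof of Theorem 5.3.** For a decision $z$ with policy $\pi$, let $V_{f,\pi}^{h+1}\in[0,1]$ be the value function of $\pi$ in model $f$ from step $h+1$. Telescoping gives
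$$
V_f(z)-V_{\bar f}(z)=\sum_h\mathbb E_{\bar f,z}\big[(\mathsf P_f^h-\mathsf P_{\bar f}^h)V_{f,\pi}^{h+1}(s^h,a^h)\big].
$$
For any $[0,1]$-valued $u$, the variable $\mathsf P_f^hu(s^h,a^h)-u(s^{h+1})$ lies in $[-1,1]$ and has mean zero under $f$. Hence, for every $z'$,
$$
\big|\mathbb E_{\bar f,z'}[(\mathsf P_f^h-\mathsf P_{\bar f}^h)u(s^h,a^h)]\big|\le2D_{z'}(f,\bar f).
$$
These two facts verify Lemma D.1 with $G=2\sqrt p$ for the following choices. For linear MDPs, take
$$
X_h=\mathbb E_{\bar f,z}\,\varphi(s^h,a^h),\qquad Y_h=\int V_{f,\pi}^{h+1}\,d(\mu_f^h-\mu_{\bar f}^h).
$$
For linear mixture MDPs, take
$$
X_h=\mathbb E_{\bar f,z}\int V_{f,\pi}^{h+1}(s')\,\varphi(ds'|s^h,a^h),\qquad Y_h=\theta_f^h-\theta_{\bar f}^h.
$$
The regret bound then follows from Theorem 4.1. ∎

### D.2 Proof of Theorem 5.1

**Lower bound.** The bound $\mathfrak R(0)\ge R_{\min}$ is classical up to its constant (Dani et al., 2008), and we recall the argument. Take the decision set $\{\pm1/\sqrt p\}^p$, and draw $\theta$ uniformly from $\{\pm\Delta/\sqrt p\}^p$, where $\Delta=\min\{1/2,\ p/(4\sqrt N)\}$. Each coordinate of $z_n$ with the wrong sign costs $\Delta/p$.

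With Bernoulli rewards, two parameters that differ in one coordinate give transcripts with KL divergence at most $N\cdot\frac43(2\Delta/p)^2\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Each sign is therefore wrong with probability at least $1/4$, and $\mathfrak R(0)\ge N\Delta/4\ge R_{\min}$.

Now let $R=\mathfrak R(0)$. We have $\mathfrak R(B)\ge R$ by definition. Theorem 4.2 applies with $d=p$ and the standard basis as the decision set. Together these give $\mathfrak R(B)\ge c\,\Psi_R(B)$.

**Upper bound.** If $p>\sqrt N$, then $R\ge N/16$ and there is nothing to prove. Otherwise $P\le\sqrt N/p$. Take $\delta=1/(2N)$, and let $\mathcal F$ be a $1/N$-net of the unit ball, so that $\ell=O(pL)$. Lemma D.1 with $H=1$, $X=z$ and $Y=(\theta_f-\theta_{\bar f})/2$ allows $d=O(pL)$.

Run BR-LP with target $R'=CL^2R$ for a sufficiently large absolute constant $C$. Then (1) holds and $R'/d\ge256R/p$. For $B\le256R/p$, Theorem 4.1 gives expected regret $\tilde O(R+pB^2T/R)$. The bound $N$ holds for every $B$. ∎

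## E Technical Lemmas

**Lemma E.1 (Freedman-Type Inequality).** Let $X_m$ be adapted random variables with $|X_m|\le1/\lambda$, and let $\mathbb E_m$ denote expectation given the past. With probability at least $1-e^{-u}$, for all $n$,
$$
\sum_{m\le n}X_m\le\sum_{m\le n}\mathbb E_m[X_m+\lambda X_m^2]+u/\lambda .
$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\big(\lambda\sum_{m\le n}(X_m-\mathbb E_m[X_m+\lambda X_m^2])\big)$ is a nonnegative supermartingale starting at one. The claim follows from Ville's inequality. ∎

**Lemma E.2 (Elliptical Potential; Abbasi-Yadkori et al., 2011).** Let $X_1,\dots,X_n\in\mathbb R^p$ have norm at most $G$, and let $\Sigma_t=\lambda I+\sum_{l<t}X_lX_l^\top$ with $\lambda>0$. Then
$$
\sum_{t=1}^n\min\{1,\|X_t\|_{\Sigma_t^{-1}}^2\}\le2p\log\Big(1+\frac{nG^2}{p\lambda}\Big).
$$
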